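# On the Validity of the Quasirelative Interior Slater Condition for Affine Constraints in Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a bounded linear operator from a Banach space $X$ into a Banach lattice $Y$ whose positive cone has quasi interior points. We ask when the Slater condition, written with the quasirelative interior, guarantees strong duality under the constraint $Gx\le b$ for all right-hand sides and all continuous convex objective functions. If $X^*$ or $Y^*$ contains no copy of $c_0$, in particular if $X$ or $Y$ is reflexive, this happens if and only if the irreducible positive functionals satisfy an a priori estimate. When the estimate is violated, strong duality fails, for some linear objective function, at a residual set of nonnegative right-hand sides. For $Y=L^p$, $1<p<\infty$, the estimate means that the subsystems of small measure satisfy Hoffman's inequality with a common constant. Equality constraints are also treated.

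**Key Words.** Lagrange duality, quasirelative interior, regularity conditions, Banach lattices, error bounds.

## 1. Introduction

The positive cones of the infinite-dimensional spaces $L^p$, $1\le p<\infty$, have empty interior, so Slater's condition cannot be used for pointwise constraints. They do have points in the quasirelative interior of Borwein and Lewis (Ref. 1), namely the functions which are positive almost everywhere. This suggests the *quasi-Slater condition*: at some point, the slack of the constraint belongs to the quasirelative interior of the ordering cone.

Conditions of this kind yield multipliers when only finitely many constraints accompany the pointwise ones (Refs. 1–2). In general they do not, as an example of Daniele and Giuffrè shows (Ref. 3). For this reason a further hypothesis, Assumption S, was added in Refs. 3–4. Boţ, Csetnek and Moldovan (Ref. 5) proved that Assumption S is equivalent to the strong duality it was meant to ensure. Their own theorem supplements the quasi-Slater condition by a separation property in the image space, which involves the objective function and the optimal value.

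Later characterizations (Refs. 6–7) also involve the objective function. The closed cone condition (Ref. 8) does not, but it has to be verified anew for each right-hand side. Other recent work modifies the dual problem (Ref. 9). These results leave the original question unanswered: *for which constraints is the quasi-Slater condition sufficient by itself?*

We answer it for affine constraints $Gx\le b$ from a Banach space $X$ into a Banach lattice $Y$, provided that $X^*$ or $Y^*$ contains no copy of $c_0$. Call a positive functional $\lambda$ *irreducible* if it dominates no nonzero positive element of $\ker G^*$, and fix a quasi interior point $e$ of the cone. Theorem 3.1 says that the quasi-Slater condition is sufficient, for all $b$ and all continuous convex objective functions, exactly when
$$\|\lambda\|\le K\big(\|G^*\lambda\|+\langle\lambda,e\rangle\big)\quad\text{for all irreducible }\lambda$$
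with some constant $K$. Nothing is assumed about the range of $G$. There is no intermediate case: either every quasi interior right-hand side gives strong duality for all these functions, or only a meagre set of them does.

Under the same hypothesis on the spaces we obtain three consequences.

- In $L^p$ the criterion is Hoffman's inequality (Ref. 10), uniformly over the subsystems of small measure. In $l^p$ it is Hoffman's inequality after deletion of finitely many constraints.
- If the feasible right-hand sides are dense, the quasi-Slater condition is sufficient only when Robinson's interior condition (Ref. 11) already holds.
- Whenever the quasi-Slater condition is sufficient and does not imply Robinson's condition, arbitrarily small perturbations of $G$ of rank one destroy its sufficiency.

Some ingredients have a history. When imposed on all positive functionals, the estimate above is a normal compactness condition of the kind studied in Ref. 12. Its restriction to irreducible functionals has a finite-dimensional precedent in the description of Hoffman constants in Ref. 13. Category arguments on sets of quasi interior points occur in Ref. 14. Our main contribution is the necessity of the estimate.

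Section 2 collects the tools. Section 3 proves the characterization. Section 4 contains its consequences, the case of equality constraints, and examples. The last example shows that Theorem 3.1 does not extend in full to nonlinear convex constraints or to general ordering cones.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $Y$ is a real Banach lattice with positive cone $C$, and $G:X\to Y$ is bounded and linear. The dual $Y^*$ is a Dedekind complete Banach lattice with positive cone $C^*$, and its order intervals are weak\* compact. For $y\in Y$, $\lambda\in C^*$ and $\kappa\in Y^*$ we have (Ref. 15)
$$\langle\lambda,y^+\rangle=\max_{\rho\in[0,\lambda]}\langle\rho,y\rangle,\qquad \|y^+\|=\max_{\rho\in C^*,\ \|\rho\|\le1}\langle\rho,y\rangle,\qquad \|\kappa^+\|=\sup_{u\in C,\ \|u\|\le1}\langle\kappa,u\rangle.\tag{1}$$

A point $b\in C$ belongs to the *quasi interior* $\operatorname{qi}C$ if $\operatorname{cl}\operatorname{cone}(C-b)=Y$. It belongs to the *quasirelative interior* $\operatorname{qri}C$ if this closed cone is a linear subspace. Since $C-C=Y$, the two sets coincide.

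**Proposition 2.1.** (Ref. 15, Section II.6) *For $b\in C$ the following are equivalent:*

(i) *$b\in\operatorname{qi}C$;*

(ii) *$\langle\lambda,b\rangle>0$ for all $\lambda\in C^*\setminus\{0\}$;*

(iii) *$y\wedge mb\to y$ as $m\to\infty$, for every $y\in C$.*

We assume that $\operatorname{qi}C\ne\emptyset$ and fix $e\in\operatorname{qi}C$. The set $\operatorname{qi}C$ equals $\{b\in C:\inf_m\|e-e\wedge mb\|=0\}$ and contains $C+te$ for $t>0$. Hence it is a dense $G_\delta$ subset of $C$. For $\lambda\in C^*$ and $y,b\in C$,
$$\langle\lambda,y\rangle\le m\langle\lambda,b\rangle+\|\lambda\|\,\|y-y\wedge mb\|.\tag{2}$$
In particular, a bounded sequence in $C^*$ which tends to zero at one quasi interior point is weak\* null.

We use three classical theorems. For the first two see Ref. 16, and for the third see Ref. 17.

* *Minimax theorem.* Let $\mathcal K\subseteq Y^*$ be convex and weak\* compact and let $\Omega$ be convex, both nonempty. If $L:\mathcal K\times\Omega\to\mathbb R$ is affine and weak\* continuous in the first variable and convex in the second, then $\inf_\Omega\max_{\mathcal K}L=\max_{\mathcal K}\inf_\Omega L$.
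* *Brøndsted–Rockafellar theorem.* Let $h$ be proper, convex and lower semicontinuous on a Banach space, and let $w_0^*$ be an $r^2$-subgradient of $h$ at $w_0$. Then there are $w$ and $w^*\in\partial h(w)$ with $\|w-w_0\|\le r$ and $\|w^*-w_0^*\|\le r$.
* *Bessaga–Pełczyński theorem.* In a Banach space with no isomorphic copy of $c_0$, a series converges if its finite subsums form a bounded set.

The following hypothesis will be stated wherever it is needed:

**(H)** *At least one of $X^*$ and $Y^*$ contains no isomorphic copy of $c_0$.*

It holds for every $Y$ if $X$ is reflexive. It holds for every $X$ if $Y$ is $L^p$ with $1<p<\infty$, $c_0$, or a space of continuous functions vanishing at infinity. It enters only through the next lemma.

**Lemma 2.1.** *Assume (H), and let $\nu\in C^*$, $b\in\operatorname{qi}C$ and $\varepsilon>0$. There is $\eta>0$ such that $\|G^*\rho\|\le\varepsilon$ whenever $\rho\in[0,\nu]$ and $\langle\rho,b\rangle\le\eta$.*

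**Proof.** Otherwise there are $\rho_k\in[0,\nu]$ with $\langle\rho_k,b\rangle\le2^{-k}$ and $\|G^*\rho_k\|>\varepsilon$. Put $\sigma_k=\sup_{j\ge k}\rho_j\le\nu$. Then $\langle\sigma_k,b\rangle\le2^{1-k}$, so $(\sigma_k)$ is weak\* null. Consequently $(\rho_k-\sigma_m)^+\to\rho_k$ weak\* as $m\to\infty$.

By weak\* lower semicontinuity of the norm, there are $k_1<k_2<\cdots$ such that $\tau_i=(\rho_{k_i}-\sigma_{k_{i+1}})^+$ satisfies $\|G^*\tau_i\|>\varepsilon$. Since $0\le\tau_i\le\sigma_{k_i}-\sigma_{k_{i+1}}$, all finite subsums of $\sum\tau_i$ lie in $[0,\nu]$. By (H), one of the series $\sum\tau_i$ and $\sum G^*\tau_i$ converges in norm. In both cases $G^*\tau_i\to0$, a contradiction. □

The next lemma replaces the Kuratowski–Ulam theorem, since our spaces need not be separable. The argument is standard.

**Lemma 2.2.** *Let $P$ and $W$ be nonempty complete metric spaces, let $B\subseteq P$ be nonmeagre, and let $B\times W=\bigcup_{n\ge1}A_n$. Then some $A_n$ is dense in a nonempty open subset of $P\times W$.*

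**Proof.** Suppose that every $A_n$ is nowhere dense. We build families $\mathcal O_n$ of pairs of nonempty open sets, starting from $\mathcal O_0=\{(P,W)\}$. For each $(O,V)\in\mathcal O_{n-1}$, put into $\mathcal O_n$ a maximal family of pairs $(O',V')$ such that the sets $O'\subseteq O$ are disjoint and
$$\operatorname{cl}V'\subseteq V,\qquad\operatorname{diam}V'\le1/n,\qquad(O'\times V')\cap A_n=\emptyset.$$
By maximality, the sets $O'$ have dense union in $O$. Hence some $b\in B$ lies in a first component of every $\mathcal O_n$. The corresponding second components have a common point $w$, and $(b,w)$ belongs to no $A_n$. This is a contradiction. □

## 3. The Problem with Cone Constraints

For $b\in Y$ put $F(b)=\{x\in X:Gx\le b\}$. Given a continuous convex function $f:X\to\mathbb R$, consider
$$(\mathrm P)\quad\inf_{x\in F(b)}f(x),\qquad\qquad(\mathrm{D_L})\quad\sup_{\lambda\in C^*}\inf_{x\in X}\big[f(x)+\langle\lambda,Gx-b\rangle\big].$$
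Sign constraints on $x$, if there are any, are included in $G$. *Strong duality* means that $v(\mathrm P)=v(\mathrm{D_L})$ and that $(\mathrm{D_L})$ has an optimal solution. It holds trivially if $v(\mathrm P)=-\infty$. The quasi-Slater condition reads
$$\exists\,\bar x\in X:\quad b-G\bar x\in\operatorname{qri}C.\tag{QS}$$

**Definition 3.1.** We say that (QS) is *valid for $G$* if it implies strong duality for all $b\in Y$ and all continuous convex $f$. A point $b\in C$ is *regular* if strong duality holds at $b$ for all continuous linear $f$.

A translation by $\bar x$ replaces $b$ by $b-G\bar x$. Validity therefore has to be checked only for $b\in\operatorname{qi}C$.

**Definition 3.2.** A functional $\lambda\in C^*$ is *irreducible* if $\kappa\in[0,\lambda]$ and $G^*\kappa=0$ imply $\kappa=0$.

If $\lambda$ is irreducible, so is every element of $[0,\lambda]$. Our regularity condition is
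$$\exists K>0:\quad\|\lambda\|\le K\big(\|G^*\lambda\|+\langle\lambda,e\rangle\big)\quad\text{for all irreducible }\lambda.\tag{R}$$
Up to the value of $K$, it does not depend on $e$. Indeed, for $b\in\operatorname{qi}C$ apply (2) with $y=e$ and with $m$ so large that $K\|e-e\wedge mb\|\le1/2$.

### 3.1. Existence of Multipliers

The first lemma is the closed cone condition (Ref. 8) in our setting. Write $\sigma_b(c)=\sup_{x\in F(b)}\langle c,x\rangle$ and
$$Q_b=\{(G^*\lambda,t):\lambda\in C^*,\ t\ge\langle\lambda,b\rangle\}\subseteq X^*\times\mathbb R.$$

**Lemma 3.1.** *A point $b\in C$ is regular if and only if $Q_b$ is weak\* closed. In this case strong duality holds at $b$ for every continuous convex $f$.*

**Proof.** Regularity means that $Q_b=\operatorname{epi}\sigma_b$. By the bipolar theorem, $(c,t)$ is in the weak\* closure of $Q_b$ exactly when $\langle c,x\rangle\le rt$ for all $r\ge0$ and $x\in F(rb)$. Since $F(0)$ is a cone contained in $F(b)$, this is equivalent to $\sigma_b(c)\le t$. The first assertion follows.

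If $v(\mathrm P)$ is finite, Fenchel's duality theorem gives $c\in X^*$ with $f(x)+\langle c,x\rangle\ge v(\mathrm P)+\sigma_b(c)$ for all $x$. Regularity gives $\lambda\in C^*$ with $G^*\lambda=c$ and $\langle\lambda,b\rangle\le\sigma_b(c)$. This $\lambda$ solves $(\mathrm{D_L})$ with value $v(\mathrm P)$. □

**Lemma 3.2.** (a) *For every $\lambda\in C^*$ there is an irreducible $\lambda'\in[0,\lambda]$ with $G^*\lambda'=G^*\lambda$.*

(b) *Let $b\in C$, and suppose that $\|\lambda\|\le K(\|G^*\lambda\|+\langle\lambda,b\rangle)$ for all irreducible $\lambda$. Then $b$ is regular. Moreover, for every $x\in X$ there is an irreducible $\lambda$ with*
$$\|G^*\lambda\|\le1,\qquad\operatorname{dist}(x,F(b))=\langle\lambda,Gx-b\rangle.\tag{3}$$

**Proof.** (a) Minimize $\langle\cdot,e\rangle$ over the weak\* compact set $\{\lambda'\in[0,\lambda]:G^*\lambda'=G^*\lambda\}$. A minimizer is irreducible by Proposition 2.1(ii).

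(b) By (a), every point of $Q_b$ is represented by an irreducible $\lambda$. A bounded net in $Q_b$ is thus represented by a bounded net in $C^*$, which has a weak\* convergent subnet. The Krein–Šmulian theorem shows that $Q_b$ is weak\* closed. Strong duality for $f=\|\cdot-x\|$ gives $\lambda\in C^*$ satisfying (3). Replacing $\lambda$ by $\lambda'$ preserves dual feasibility and does not decrease the dual value. □

### 3.2. Necessity of the Estimate

We test strong duality on the nonnegative functions
$$f_{z,c}(x)=\|x-z\|-\langle c,x-z\rangle,\qquad(z,c)\in W:=X\times\{c\in X^*:\|c\|\le1/2\}.$$
For $b\in C$ the optimal value of the dual problem is
$$d(b,z,c)=\sup_{\nu\in\Lambda(c)}\langle\nu,Gz-b\rangle,\qquad\Lambda(c)=\{\nu\in C^*:\|c-G^*\nu\|\le1\}.$$
For $n>0$ let $d_n(b,z,c)$ be the corresponding maximum over the $\nu\in\Lambda(c)$ with $\|\nu\|\le n$. We record the identity
$$f_{z,c}(x)-\langle\nu,Gz-b\rangle=\big[\|x-z\|-\langle c-G^*\nu,x-z\rangle\big]+\langle\nu,b-Gx\rangle.\tag{4}$$
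Both terms on the right are nonnegative when $x\in F(b)$ and $\nu\in\Lambda(c)$. By (1) and the minimax theorem,
$$d_n(b,z,0)=\inf_{x\in X}\big[\|x-z\|+n\|(Gx-b)^+\|\big].\tag{5}$$

The next lemma shows that, where $d=d_n$ locally, an almost optimal multiplier is the sum of a bounded multiplier and a functional which is almost positive and almost annihilated by $G^*$.

**Lemma 3.3.** (a) *The set $\{d=d_n\}$ is closed in $C\times W$.*

(b) *Let $(b,z,c)\in C\times W$ and $\varepsilon>0$. Suppose that $d(b',z',c)=d_n(b',z',c)$ whenever $b'\in C$, $\|b'-b\|\le\varepsilon$ and $\|z'-z\|\le\varepsilon$. Let $\nu\in\Lambda(c)$ and $\gamma\ge0$ satisfy $\langle\nu,Gz-b\rangle\ge d(b,z,c)-\gamma$. Then there is $\tilde\nu\in C^*$ with $\|\tilde\nu\|\le n$ such that $\kappa=\nu-\tilde\nu$ satisfies*
$$\|G^*\kappa\|\le\gamma/\varepsilon,\qquad\|\kappa^-\|\le\gamma/\varepsilon,\qquad\langle\kappa,b\rangle\le\gamma(1+\|z\|/\varepsilon).$$

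**Proof.** (a) The function $d_n$ is upper semicontinuous by weak\* compactness. If $\nu\in\Lambda(c)$ and $0<t<1$, then $\|c-G^*(t\nu)\|<1$. Hence $t\nu\in\Lambda(c')$ for $c'$ near $c$, and $d$ is lower semicontinuous. Since $d_n\le d$, the assertion follows.

(b) For every admissible pair $(b',z')$,
$$\max\{\langle\tilde\nu-\nu,Gz'-b'\rangle:\tilde\nu\in\Lambda(c),\ \|\tilde\nu\|\le n\}\ge0.$$
The minimax theorem gives a single $\tilde\nu$ such that $\langle\kappa,Gz'-b'\rangle\le0$ for all these pairs. Also $\langle\kappa,Gz-b\rangle\ge-\gamma$. Subtracting, we get
$$\langle G^*\kappa,z'-z\rangle-\langle\kappa,b'-b\rangle\le\gamma.$$
Taking $b'=b$ proves the first estimate. Taking $z'=z$ and $b'=b+\varepsilon u$, with $u\in C$ and $\|u\|\le1$, proves the second by (1). The third follows from $\langle\kappa,b\rangle\le\gamma+\langle G^*\kappa,z\rangle$. □

Call a sequence $(\lambda_k)$ in $C^*$ *escaping* if there are $e_k\in C$ with $e_k\to e$ and $\langle\lambda_k,e_k\rangle=0$. For such a sequence, any $y\in C$ is approximated by the points
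$$y\wedge me_k\in[0,y],\qquad\text{which satisfy }\langle\lambda_k,y\wedge me_k\rangle=0,\tag{6}$$
if we choose first $m$ and then $k$ large.

**Lemma 3.4.** (a) *Let $\hat\lambda_k\in C^*$ and $\langle\hat\lambda_k,e\rangle\to0$. There is an escaping sequence $\lambda_k\in[0,\hat\lambda_k]$ with $\|\hat\lambda_k-\lambda_k\|\to0$.*

(b) *Suppose that the regular points form a nonmeagre subset of $C$. Let $(\lambda_k)$ be escaping, $x\in X$ and $r>0$. Then, for all large $k$,*
$$|\langle\kappa,Gx\rangle|\le r\|G^*\kappa\|\qquad\forall\kappa\in[0,\lambda_k].$$

**Proof.** (a) The functional $-\hat\lambda_k$ is a $\langle\hat\lambda_k,e\rangle$-subgradient at $e$ of the indicator function of $C$. The Brøndsted–Rockafellar theorem gives $e_k\in C$ and $\rho_k\in C^*$ with $\langle\rho_k,e_k\rangle=0$, $e_k\to e$ and $\|\rho_k-\hat\lambda_k\|\to0$. Take $\lambda_k=\hat\lambda_k\wedge\rho_k$.

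(b) Suppose the contrary. Pass to a subsequence, change the sign of $x$ if necessary, and rescale. We obtain $\kappa_k\in C^*$ with
$$\langle\kappa_k,e_k\rangle=0,\qquad\|G^*\kappa_k\|=1,\qquad\langle G^*\kappa_k,x\rangle>r.$$
The sets $O_m=\{b\in C:\langle\kappa_k,b\rangle<1/m\text{ for some }k\ge m\}$ are open in $C$, and dense by (6). Hence there is a regular point $b\in\operatorname{qi}C\cap\bigcap_mO_m$.

Pass to a subsequence along which $\langle\kappa_k,b\rangle\to0$, and let $c$ be a weak\* cluster point of $(G^*\kappa_k)$. Then $\langle c,x\rangle\ge r$ and $\sigma_b(c)\le0$. Regularity gives $\lambda\in C^*$ with $G^*\lambda=c$ and $\langle\lambda,b\rangle\le0$. Thus $\lambda=0$ and $c=0$, a contradiction. □

We can now prove the main result.

**Theorem 3.1.** *Consider the following statements:*

(i) *(QS) is valid for $G$;*

(ii) *the regular points form a nonmeagre subset of $C$;*

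(iii) *(R) holds;*

(iv) *for every $b\in\operatorname{qi}C$ there is $K_b>0$ such that*
$$\operatorname{dist}(x,F(b))\le K_b(1+\|x\|)\,\|(Gx-b)^+\|\qquad\forall x\in X.$$

*One always has* (iv) ⇔ (iii) ⇒ (i) ⇒ (ii). *Under (H), all four statements are equivalent.*

**Proof.** Assume (iii) and let $b\in\operatorname{qi}C$. Then (R) holds with $b$ in place of $e$ and some constant $K_b$. Lemmas 3.2 and 3.1 give (i). The functional in (3) satisfies $\langle\lambda,b\rangle\le\langle\lambda,Gx\rangle\le\|x\|$, hence $\|\lambda\|\le K_b(1+\|x\|)$. This gives (iv). Also, (i) implies (ii), since $\operatorname{qi}C$ is residual in $C$.

For the two remaining implications, suppose that (R) fails. By Lemma 3.4(a) there is an escaping sequence of irreducible functionals with
$$\|\lambda_k\|\to1,\qquad\|G^*\lambda_k\|\to0.\tag{7}$$

(iv) ⇒ (iii) Let $\|z\|\le1/2$. Comparison with $x=0$ shows that the infimum in (5) may be restricted to $\|x\|\le1$. If $b\in\operatorname{qi}C$ and $n\ge2K_b$, it follows that
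$$d_n(b,z,0)\ge\operatorname{dist}(z,F(b))\ge d(b,z,0).$$
Thus $\operatorname{qi}C$ is covered by the closed sets
$$\{b\in C:d(b,z,0)=d_n(b,z,0)\text{ for all }\|z\|\le1/2\},\qquad n\in\mathbb N.$$
One of them contains a closed ball of $C$, with center $b_0$ and radius $2\varepsilon\le1$.

By (6) and (7), for large $k$ the functional $\lambda=(n+1)\lambda_k$ belongs to $\Lambda(0)$, has norm greater than $n$, and vanishes at some $b\in C$ with $\|b-b_0\|\le\varepsilon$. Since $d(b,0,0)=0$, Lemma 3.3(b) applies with $\gamma=0$. It gives $\lambda-\tilde\nu\in[0,\lambda]\cap\ker G^*$. Irreducibility forces $\lambda=\tilde\nu$, which contradicts $\|\lambda\|>n$.

(ii) ⇒ (iii), under (H). We find an open set of problems which all have a multiplier of norm at most $n$. Inside this set we then construct problems for which a large multiple of $\lambda_k$ is part of an almost optimal multiplier.

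*Step 1. An open set with bounded multipliers.* The set $B$ of regular points in $\operatorname{qi}C$ is nonmeagre. By Lemma 3.1, $B\times W$ is the union of its intersections with the sets $\{d=d_n\}$, $n\in\mathbb N$. Lemmas 2.2 and 3.3(a) give $n$, $\varepsilon>0$ and $(b_0,z_0,c_0)\in B\times W$ such that $\|c_0\|+2\varepsilon\le1/2$ and
$$d(b,z,c)=d_n(b,z,c)\quad\text{if }b\in C\text{ and }\|b-b_0\|,\ \|z-z_0\|,\ \|c-c_0\|\le2\varepsilon.\tag{8}$$
Let $\nu$ be an optimal dual solution at $(b_0,z_0,c_0)$ with $\|\nu\|\le n$.

*Step 2. Choice of the parameters.* Take $\theta\in(0,1)$ with $\theta\|b_0\|\le\varepsilon/3$. Let $\eta$ be given by Lemma 2.1 for $\nu$, $b_0$ and $\varepsilon/3$. Take $r>0$ with
$$r\le\varepsilon/3,\qquad\|G\|r\le\varepsilon/3,\qquad r^2+n\|G\|r\le\theta\eta.$$
Since $b_0$ is regular, there is $x_0\in F(b_0)$ with $f_{z_0,c_0}(x_0)\le d(b_0,z_0,c_0)+r^2$. Put $s_0=b_0-Gx_0\in C$. By (4), $\langle\nu,s_0\rangle\le r^2$, and $c_0-G^*\nu$ is an $r^2$-subgradient of the norm at $x_0-z_0$. The Brøndsted–Rockafellar theorem gives $w\in X$ and $w^*\in X^*$ with
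$$\|w^*\|\le1,\quad\langle w^*,w\rangle=\|w\|,\quad\|w-(x_0-z_0)\|\le r,\quad\|w^*-(c_0-G^*\nu)\|\le r.\tag{9}$$

Now fix a large $k$ and put $\lambda=(n+1)\lambda_k$. By (6), (7) and Lemma 3.4(b), we can arrange that, for some $s\in[0,s_0]$,
$$\|\lambda\|>n,\qquad\|G^*\lambda\|\le\varepsilon/3,\qquad\langle\lambda,s\rangle=0,\qquad\|s_0-s\|\le\varepsilon/3,\tag{10}$$
and that $|\langle\kappa,Gx_0\rangle|\le r\|G^*\kappa\|$ for all $\kappa\in[0,\lambda]$. By (1) and the minimax theorem, the last property gives
$$\inf_{\|x-x_0\|\le r}\langle\lambda,(Gx)^-\rangle=\max_{\kappa\in[0,\lambda]}\big[-\langle\kappa,Gx_0\rangle-r\|G^*\kappa\|\big]=0.$$
Hence there are points $x_j$, $j\ge1$, with
$$\|x_j-x_0\|\le r,\qquad\gamma_j:=\langle\lambda,(Gx_j)^-\rangle\to0.$$
From now on $\lambda$ is fixed and only $j$ varies.

*Step 3. Adjustment of $\nu$.* Put $y_j=(1-\theta)b_0-Gx_j$ and $u_j=y_j^+$. By (1) there is $\rho_j\in[0,\nu]$ with $\langle\rho_j,y_j\rangle=\langle\nu,u_j\rangle$. Put $\nu_j=\nu-\rho_j$. Since $y_j\le u_j$, we have $\langle\nu_j,u_j\rangle=0$. Since $\langle\rho_j,y_j\rangle\ge0$,
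$$\theta\langle\rho_j,b_0\rangle\le\langle\rho_j,b_0-Gx_j\rangle\le\langle\nu,s_0\rangle+n\|G\|r\le\theta\eta.$$
By the choice of $\eta$, we obtain
$$\nu_j\in[0,\nu],\qquad\langle\nu_j,u_j\rangle=0,\qquad\|G^*(\nu-\nu_j)\|\le\varepsilon/3.\tag{11}$$

*Step 4. The perturbed problems.* Define
$$s_j=(Gx_j)^-\vee(u_j\wedge s),\qquad b_j=Gx_j+s_j,\qquad z_j=x_j-w,\qquad c_j=w^*+G^*(\nu_j+\lambda).$$
We have $(Gx_j)^-\le s_j\le u_j$. Thus $b_j\in C$ and $x_j\in F(b_j)$.

Write $a_j=|G(x_j-x_0)|$. From $u_j\le s_0+a_j$ we get
$$0\le u_j-s_j\le(u_j-s)^+\le s_0-s+a_j.$$
Moreover, $Gx_j+u_j=Gx_j\vee(1-\theta)b_0$ lies between $(1-\theta)b_0$ and $b_0+a_j$. Therefore
$$|b_j-b_0|\le\theta b_0+(s_0-s)+a_j,$$
and $\|b_j-b_0\|\le\varepsilon$. By (9)–(11), also $\|z_j-z_0\|\le2r\le\varepsilon$ and $\|c_j-c_0\|\le r+2\varepsilon/3\le\varepsilon$.

The functional $\nu_j+\lambda$ belongs to $\Lambda(c_j)$. By (4) and (9)–(11),
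$$f_{z_j,c_j}(x_j)-\langle\nu_j+\lambda,Gz_j-b_j\rangle=\langle\nu_j+\lambda,s_j\rangle\le\langle\nu_j,u_j\rangle+\langle\lambda,(Gx_j)^-+s\rangle=\gamma_j.$$
By weak duality, its dual value is at least $d(b_j,z_j,c_j)-\gamma_j$.

*Step 5. Passage to the limit.* In view of (8), Lemma 3.3(b) applies at $(b_j,z_j,c_j)$. It gives $\tilde\nu_j\in C^*$ with $\|\tilde\nu_j\|\le n$. Put $\kappa_j=\nu_j+\lambda-\tilde\nu_j$. Since $(b_j)$ and $(z_j)$ are bounded, the three estimates of the lemma yield
$$\|G^*\kappa_j\|\to0,\qquad\|\kappa_j^-\|\to0,\qquad\langle\kappa_j^+,b_j\rangle\to0.$$

Let $\tau_j=(\kappa_j-\lambda)^+$. Then $\tau_j\le\kappa_j^+$ and $\tau_j\le\nu_j$. Since $(1-\theta)b_0\le Gx_j+u_j\le b_j+u_j$,
$$(1-\theta)\langle\tau_j,b_0\rangle\le\langle\kappa_j^+,b_j\rangle+\langle\nu_j,u_j\rangle\to0.$$
As $b_0\in\operatorname{qi}C$, the bounded sequence $(\tau_j)$ is weak\* null.

Let $(\kappa,\tilde\nu)$ be a weak\* cluster point of the bounded sequence $(\kappa_j,\tilde\nu_j)$. Then $G^*\kappa=0$, and the inequalities $-\kappa_j^-\le\kappa_j\le\lambda+\tau_j$ give $0\le\kappa\le\lambda$. Since $\lambda$ is irreducible, $\kappa=0$. Finally, $\lambda\le\kappa_j+\tilde\nu_j$ gives $\lambda\le\tilde\nu$. Thus $\|\lambda\|\le n$, contrary to (10). □

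**Corollary 3.1.** *Assume (H), and suppose that (R) fails. Then, for all $b$ in a residual subset of $C$, condition (QS) is satisfied and strong duality fails for some continuous linear objective function.*

**Remark 3.1.** We have not proved (ii) ⇒ (iii) when both $X^*$ and $Y^*$ contain $c_0$, for instance when $X=Y=L^1[0,1]$. In that case (R) is still sufficient for the validity of (QS), and it is still equivalent to (iv).

## 4. Consequences and Examples

### 4.1. Pointwise Constraints

We say that $G$ satisfies *Hoffman's inequality with constant $K$* if
$$\operatorname{dist}(x,F(b))\le K\|(Gx-b)^+\|$$
for all $x\in X$ and all $b\in Y$ with $F(b)\ne\emptyset$. For matrices, the next proposition is essentially contained in Ref. 13.

**Proposition 4.1.** *The operator $G$ satisfies Hoffman's inequality with constant $K>0$ if and only if $\|\lambda\|\le K\|G^*\lambda\|$ for all irreducible $\lambda$.*

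**Proof.** Assume the estimate. After a translation we may take $b\in C$, and then (3) gives Hoffman's inequality.

Conversely, Hoffman's inequality and (5) give $d(b,z,0)=d_K(b,z,0)$ on $C\times X$. Let $\lambda\ne0$ be irreducible, normalized by $\|G^*\lambda\|=1$. Lemma 3.3(b), with $b=0$, $z=0$, $c=0$ and $\gamma=0$, gives $\lambda-\tilde\nu\in[0,\lambda]\cap\ker G^*$ with $\|\tilde\nu\|\le K$. Hence $\|\lambda\|\le K$. □

Let $(T,\mu)$ be a $\sigma$-finite measure space and let $\pi$ be a finite measure equivalent to $\mu$. For $G:X\to L^p(T,\mu)$ and measurable $E\subseteq T$, let $G_Ex\in L^p(E,\mu)$ be the restriction of $Gx$ to $E$.

**Theorem 4.1.** *Let $Y=L^p(T,\mu)$, $1\le p<\infty$. If $p=1$, assume that $X^*$ contains no copy of $c_0$. Then (QS) is valid for $G$ if and only if there are $\delta,K>0$ such that $G_E$ satisfies Hoffman's inequality with constant $K$ whenever $0<\pi(E)\le\delta$.*

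*For $Y=l^p$, this means that Hoffman's inequality holds after deletion of finitely many constraints.*

**Proof.** The irreducible functionals for $G_E$ are the irreducible functionals for $G$ which vanish outside $E$. By Theorem 3.1 it suffices to compare the stated condition with (R).

Assume (R), and choose $\delta$ such that $\pi(E)\le\delta$ implies $K\|e1_E\|\le1/2$. An irreducible $\lambda$ vanishing outside such a set satisfies $\|\lambda\|\le2K\|G^*\lambda\|$. Proposition 4.1 applies.

For the converse, fix a strictly positive function $h\in Y^*$. Choose $\delta'>0$ such that $\int_Ehe\,d\mu\le\delta'$ implies $\pi(E)\le\delta$. Given an irreducible $\lambda\ne0$, put $t=\langle\lambda,e\rangle/\delta'$ and $E=\{\lambda>th\}$. Then $\pi(E)\le\delta$ and $\|\lambda1_{T\setminus E}\|\le t\|h\|$. By Proposition 4.1,
$$\|\lambda\|\le K\|G^*(\lambda1_E)\|+t\|h\|\le K\|G^*\lambda\|+(1+K\|G\|)\,t\|h\|.$$
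This is (R).

In $l^p$, a sufficiently remote tail has small measure, and every set of sufficiently small measure lies in a given tail. Hoffman's inequality passes to subsystems by Proposition 4.1. This proves the last assertion. □

### 4.2. Comparison with the Interior Condition

Robinson's condition $b\in\operatorname{int}(G(X)+C)$ implies strong duality for all continuous convex $f$ (Refs. 11, 16). The next theorem describes how much (QS) can add to it.

**Theorem 4.2.** *Assume (H).*

(a) *Suppose that $G(X)+C$ is dense in $Y$, as it is when the homogeneous system $Gx\le0$ satisfies (QS). Then (QS) is valid for $G$ if and only if $G(X)+C=Y$.*

(b) *Suppose that (QS) is valid for $G$ and that $\operatorname{qi}C\not\subseteq\operatorname{int}(G(X)+C)$. Then, for every $y\in\operatorname{qi}C$ and every nonzero $\varphi\in X^*$, condition (QS) is not valid for the operator $G'x=Gx+\langle\varphi,x\rangle y$.*

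**Proof.** We first observe that, if the estimate in (R) holds for all $\lambda\in C^*$, then
$$\operatorname{qi}C\subseteq\operatorname{int}(G(X)+C).\tag{12}$$
Indeed, by (2) the estimate holds with any $b\in\operatorname{qi}C$ in place of $e$. By separation, $b$ is an interior point of $\operatorname{cl}(G(B_X)+C)$, where $B_X$ is the closed unit ball. The closure can be dropped by Robinson's lemma (Ref. 11): if a closed convex subset of $X\times Y$ has bounded projection on $X$, then its projection on $Y$ has the same interior as the closure of that projection.

(a) Density means that $C^*\cap\ker G^*=\{0\}$, so every $\lambda\in C^*$ is irreducible. If (QS) is valid, Theorem 3.1 gives (12). A dense convex set with an interior point is the whole space. The converse is Robinson's condition.

(b) Since (12) fails, the estimate in (R) does not hold on all of $C^*$. Lemma 3.4(a) gives an escaping sequence $(\lambda_k)$ satisfying (7). This sequence is weak\* null, so $\|G'^*\lambda_k\|\to0$.

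Choose $x\in X$ and $r>0$ with $|\langle\varphi,x\rangle|>r\|\varphi\|$. Suppose that $0\ne\kappa\in[0,\lambda_k]$ and $G'^*\kappa=0$. Then $G^*\kappa=-\langle\kappa,y\rangle\varphi$ is a nonzero multiple of $\varphi$, so $|\langle\kappa,Gx\rangle|>r\|G^*\kappa\|$. Lemma 3.4(b), applied to $G$, excludes this for large $k$. Hence $\lambda_k$ is eventually irreducible for $G'$, and $G'$ violates (R). Theorem 3.1 completes the proof. □

### 4.3. The Problem with Cone and Equality Constraints

Let $Z$ be a Banach space and let $A:X\to Z$ be bounded and linear. Add the constraint $Ax=a$ to (P), and the term $\langle z^*,Ax-a\rangle$, $z^*\in Z^*$, to the Lagrangian. The point $\bar x$ in (QS) must now also satisfy $A\bar x=a$. For affine constraints, the following result tells when Assumption S can be omitted.

**Theorem 4.3.** *Assume that $X$ is reflexive or that $Y^*$ contains no copy of $c_0$. The quasi-Slater condition implies strong duality for all $a$, $b$ and all continuous convex $f$ if and only if $A$ has closed range and the restriction of $G$ to $\ker A$ satisfies (R).*

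**Proof.** After a translation we may take $a=0$ and $b\in\operatorname{qi}C$. The spaces $\ker A$ and $Y$ satisfy (H).

Assume the two conditions, and let $v(\mathrm P)$ be finite. Theorem 3.1 gives $\lambda\in C^*$ with $f(x)+\langle\lambda,Gx-b\rangle\ge v(\mathrm P)$ on $\ker A$. By Fenchel's duality theorem, this inequality extends to $X$ after a suitable $c\in(\ker A)^\perp$ is added to the left side. By the closed range theorem, $c=A^*z^*$ for some $z^*$.

Conversely, assume that the quasi-Slater condition implies strong duality. Every continuous linear functional on $\ker A$ extends to $X$. Hence every $b\in\operatorname{qi}C$ is regular for the restriction of $G$, and Theorem 3.1 gives (R). Now take $c\in(\ker A)^\perp$ as objective function. The optimal value is $0$, so there are multipliers with $c+G^*\lambda+A^*z^*=0$ and $\langle\lambda,b\rangle=0$. Thus $\lambda=0$. The range of $A^*$ is therefore $(\ker A)^\perp$, and $A$ has closed range. □

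### 4.4. Examples

In the first two examples, $1<p<\infty$ and $q$ is the conjugate exponent.

**Example 4.1.** A function $\lambda\in L^q_+$ is irreducible whenever it vanishes outside a set of the form $\{Gx>0\}$. This often makes it easy to disprove (R).

(a) Let $\mu$ be nonatomic and let $G\ne0$ be compact, as is typical for state constraints. Take normalized indicator functions of shrinking subsets of some set $\{Gx>0\}$ of positive measure. They are irreducible and weak\* null, and their images under $G^*$ tend to zero in norm. Thus (R) fails.

(b) The unit vectors give the same conclusion for $(Gx)_n=-2^{-n}x_n$ on $l^2$, the operator of Example 3.2 in Ref. 5. By Corollary 3.1, the failure found there at $b=0$ occurs at a residual set of right-hand sides in $l^2_+$.

(c) Let $X$ consist of the functions in $L^p([0,1]^2)$ whose two marginals vanish, and let $Gx=-x$. Then $b+F(b)$ is the set of transport densities in $L^p$ with the marginals of $b$. For $0<\eta<1$ put $I=[0,\eta]$, $J=[0,1-\eta]$ and $\lambda=1_{I\times J}$. The function $(1_I-\eta)\otimes(1_J-1+\eta)$ lies in $G(X)$ and is positive on $I\times J$, so $\lambda$ is irreducible. Since $1_{I\times[0,1]}\in\ker G^*$,
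$$\|G^*\lambda\|\le\eta^{2/q},\qquad\langle\lambda,1\rangle\le\eta,\qquad\|\lambda\|=(\eta(1-\eta))^{1/q}.$$
Letting $\eta\to0$ disproves (R), although $G$ is an isometry.

**Example 4.2.** Let $M$ be a bounded operator on $l^p$ whose matrix entries are either $0$ or at least $\delta>0$. Let $Gx=(-x,Mx)$, so that $G^*(\alpha,\beta)=M^*\beta-\alpha$. The rows of $M$ lie in $l^q$, hence have finite support.

Let $(\alpha,\beta)$ be irreducible and $\beta_i>0$. There is $j(i)$ with $M_{i,j(i)}>0$ and $\alpha_{j(i)}=0$. Otherwise $(\alpha,\beta)$ would dominate a small multiple of $(M^*1_{\{i\}},1_{\{i\}})\in\ker G^*$. Therefore
$$|(M^*\beta-\alpha)_j|\ge\delta\sum_{i:\,j(i)=j}\beta_i\qquad\forall j.$$
It follows that $\|\beta\|\le\|G^*(\alpha,\beta)\|/\delta$, and then $\|\alpha\|\le(1+\|M\|/\delta)\|G^*(\alpha,\beta)\|$.

By Theorem 4.1, condition (QS) is valid for these packing constraints, also after finitely many arbitrary continuous linear inequalities are added. Yet $G(X)+C=\{(y,y'):My+y'\ge0\}$ has empty interior. Thus the situation of Theorem 4.2(b) does occur.

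**Example 4.3.** The implication (i) ⇒ (iv) of Theorem 3.1 fails for nonlinear convex constraints. Let $X=\mathbb R\times l^2$ and $Y=l^2$. For $k\ge1$ put
$$a_k(t)=2^{-k}\min\Big\{t-\frac1{k+1},\ \frac1k-t\Big\},\qquad g_k(t,y)=\max\{0,\ y_k-a_k(t),\ y_k/k\}.$$
The map $g=(g_k):X\to Y$ is convex and Lipschitz. It vanishes at $\bar x=(0,(-2^{-k})_k)$. The system $g(x)\le b$ therefore has a quasi-Slater point exactly when all $b_k$ are positive.

Fix such a $b$ and a continuous convex $f$ with finite optimal value $v$. Let $F_0=\{(t,y):y_k-a_k(t)\le b_k\ \forall k\}$. The feasible set is obtained from $F_0$ by removing the relatively open sets $U_k=F_0\cap\{y_k>kb_k\}$. These sets are disjoint, because $a_k(t)>0$ on $U_k$. The set $F_0\cap\{f<v\}$ is convex, hence connected, so it lies in a single $U_k$.

Thus $v$ is also the optimal value under the constraints defining $F_0$ and the single constraint $y_k/k\le b_k$. This system is feasible for every right-hand side, so the classical interior condition gives multipliers $\lambda\in l^2_+$ and $\beta\ge0$. Then $\lambda+\beta1_{\{k\}}$ is a multiplier for $g(x)\le b$, and strong duality holds.

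Now let $t_k$ maximize $a_k$, and put $\alpha_k=a_k(t_k)$ and $b_k=\alpha_k/(2k)$. Let $x^k=(t_k,y)$, where $y_k=\alpha_k$ and $y_i=-2^{-i}$ for $i\ne k$. The sequence $(x^k)$ is bounded and $\|(g(x^k)-b)^+\|\le\alpha_k/k$. The distance from $x^k$ to the feasible set is at least $\alpha_k/2$. Hence the error bound fails.

**Remark 4.1.** Example 4.3 also shows that the lattice order cannot be replaced by an arbitrary closed convex cone. Let $C'\subseteq X\times l^2\times\mathbb R$ be the closed cone generated by $\{(x,b,1):g(x)\le b\}$, and let $G'x=(-x,0,0)$.

A point $(x,b,r)\in\operatorname{qi}C'$ has $r>0$ and all $b_k>0$. After scaling and translation, the corresponding problem is the one of Example 4.3. A multiplier $\lambda$ for a linear objective function $c$ with optimal value $v$ gives the multiplier $(c,\lambda,-v-\langle\lambda,b\rangle)$ for $C'$. Continuous convex objective functions follow as in Lemma 3.1, so (QS) is valid for $G'$.

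On the other hand, $(\bar x,b,1)\in\operatorname{qi}C'$ whenever all $b_k>0$. Indeed, if $(c,\lambda,t)$ is nonnegative on $C'$ and vanishes at this point, then $\lambda\ge0$, and evaluation at $(\bar x,0,1)$ gives $\lambda=0$. It follows that $c=0$ and $t=0$. Since $\operatorname{dist}((x,b,1),C')\le\|(g(x)-b)^+\|$, the error bound fails here too, with the distance to $C'$ as residual.
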